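\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\obs}{\mathrm{obs}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

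\title{Full-State Volumetric Controllability Scores for Diffusion with Strictly
Convex Unactuated Zones: The Limit in Every Dimension and When Discretization
Recovers It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study volumetric controllability allocation scores (V-CASs) when the number
of target outputs tends to infinity. The system is a constant-coefficient
advection--diffusion equation with positive diffusivity in a box of any
dimension $d$. The outputs are the averages over all cells of side $1/n$ in a
convex region, which may be the whole box. Actuators may be placed anywhere
outside finitely many separated convex zones. If the zones are strictly convex,
we prove that the V-CASs converge. The limit is uniform on the actuated part of
the target region, and the share that belongs to each zone moves to its
boundary. Its distribution there is the image of a complex Monge--Amp\`ere
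measure under the inverse Gauss map. It does not depend on the horizon,
diffusivity, velocity, or damping. Without strict convexity, we still obtain the
exact coefficient of $n^{d+1}$ in the optimal log-determinant and the exact
exponential growth rate of the optimal control energy. The results also cover
finite-volume models with $M_n$ mesh intervals per side of an output cell. These
models recover the continuum limit whenever $M_n\to\infty$, however slowly,
although the Gramians are exponentially ill-conditioned. For every fixed value
of $M_n$, a one-dimensional example shows that their scores converge to a wrong
limit.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A distributed system can rarely be actuated everywhere. Heaters must be kept out
of the occupied part of a room, and the interior of a workpiece can be
influenced only through its surroundings. The temperature in such a zone is
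nevertheless part of the state to be controlled. A designer with a fixed budget
must decide how much of it to move toward each zone and where to put it.

Controllability scores answer questions of this kind by optimizing the
determinant or the inverse trace of a Gramian over input weights. Sato and
Terasaki (2024) introduced them for full-state control of networks with one
input per node. When the dynamics are symmetric and all nodes are available, the
uniform allocation is volumetrically optimal (Sato and Kawamura, 2025).
Controllability allocation scores (CASs) allow prescribed inputs and target
outputs (Sato, 2026a). Nakabe and Sato (2025) proposed scores on Hilbert spaces
and studied their existence and uniqueness. The closest work to ours is that of
Inoue and Sato (2026). They formulate CASs for partial differential equations
with fixed finite families of actuators and outputs, and they prove convergence
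under spatial discretization.

Keeping the outputs fixed leaves two questions open. Does the score have a limit
when the outputs resolve the whole state? If it does, which discretizations
compute it? Perturbation estimates are not suited to these questions. They need
Gramian errors below the smallest eigenvalue, which is exponentially small here.
Passing to the limit in the objective does not suffice either, because very
different allocations have the same leading term
(Remark~\ref{rem:uniform}).

Exponential ill-conditioning is well known in network control. Pasqualetti,
Zampieri and Bullo (2014) and Olshevsky (2016) give lower bounds for the control
energy, the latter through logarithmic capacity. Klickstein and Sorrentino
(2018) give lower bounds on lattices in terms of the distance from drivers to
targets. For the heat equation, reachable states are described by holomorphic
extension (Hartmann and Orsoni, 2021; Strohmaier and Waters, 2022), and actuator
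shapes have been optimized for a randomized criterion (Privat, Tr\'elat and
Zuazua, 2017). That discretization can change control properties is familiar
from wave equations (Zuazua, 2005). These results do not give the limit of a
determinant-optimal allocation or the exact growth rate of the energy in several
dimensions.

Our approach uses the correspondence between controllability scores and optimal
experimental design (Sato, 2026b). Optimal designs for polynomial regression
converge to equilibrium measures (Bloom et al., 2010; Berman, Boucksom and Witt
Nystr\"om, 2011). We take from that theory the volume and differentiability
theorems of Berman and Boucksom (2010), together with the idea of recovering a
measure by perturbing a weight. A diffusion Gramian is not a polynomial moment
matrix on the actuator set, so the main task is to find a polynomial problem
that retains the positions of the actuators. We find one in complex frequency
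space, where an actuator sees only frequencies whose real part is normal to the
zone at that actuator. The use of exponential solutions and contour deformation
for this purpose is in the spirit of Ehrenpreis (1970) and Fokas (2008).

We obtain three results for constant-coefficient advection--diffusion in a box,
with separated convex unactuated zones $\Omega_j$ and a convex target region
$\omega$.
\begin{enumerate}
\item If the zones are strictly convex, the volumetric CASs converge, in every
dimension, to
\[
 \frac1{|\omega|}\Bigl(\text{Lebesgue measure on }
 \omega\setminus\textstyle\bigcup_j\Omega_j\;+\;\sum_j\nu_j\Bigr).
\]
The measure $\nu_j$ lives on $\partial\Omega_j$, has mass
$|\omega\cap\Omega_j|$, and is determined by a complex Monge--Amp\`ere problem
(Theorem~\ref{thm:scores}). Full-state control is included.
\item The same problem gives the leading term of the optimal log-determinant and
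the exponential rate of the optimal average and worst-case energies
(Theorem~\ref{thm:values}). This applies to the continuum system and to grid
networks.
\item A finite-volume refinement rule reproduces the continuum limit in all
these strictly convex configurations if and only if the number of mesh cells per
output cell tends to infinity (Theorem~\ref{thm:discretization}). Necessity
already holds in one dimension.
\end{enumerate}

Section~\ref{sec:problem} defines the allocation problem, and
Section~\ref{sec:method} introduces the extremal problem that describes its
limit. Section~\ref{sec:analysis} states the main results.
Section~\ref{sec:examples} works out two examples, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in
the Appendix.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $|C|$ for the volume of a set
$C$. A convex body is a compact convex set with nonempty interior. The support
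function of a bounded set is $H_C(\xi):=\sup_{a\in C}a\cdot\xi$. Complex
frequencies are written $z=\xi+\ii\theta\in\C^d$, the dot product is bilinear,
and functions of $\xi$ are also regarded as functions of $z$. We abbreviate
plurisubharmonic to psh and set $dd^c=(\ii/\pi)\partial\bar\partial$; see
Bedford and Taylor (1982) and Klimek (1991) for the basic theory. Measures
converge in the weak sense, against bounded continuous functions. The symbols
$\lesssim$, $O(\cdot)$, and $o(\cdot)$ refer to $n\to\infty$ unless stated
otherwise. They are uniform in the time, the actuator position, and the output
vector.

\section{Problem Formulation}
\label{sec:problem}

We define the continuum and finite-volume problems together. We then record the
optimality condition used in the analysis.

\subsection{Controllability allocation problem}

Let $\cO\subset\R^d$, $d\geq1$, be an open box with sides parallel to the axes
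and vertices in $\Z^d$. On $L^2(\cO)$ consider
\[
 A=\kappa\Delta-v\cdot\nabla-\gamma,\qquad \kappa>0,\quad v\in\R^d,\quad
 \gamma\geq0.
\]
The boundary conditions are either periodic, or homogeneous Neumann with $v=0$.
Let $\Gamma$ be the group generated by the periods or by the reflections in the
walls, respectively. Functions on $\cO$ are identified with their
$\Gamma$-invariant extensions. Fix a horizon $T>0$.

\begin{assumption}[Geometry]
\label{ass:geometry}
The zones $\Omega_1,\dots,\Omega_J$, $J\geq1$, are open convex sets whose
closures are disjoint and contained in $\cO$. The target region
$\omega\subset\overline\cO$ is a convex body whose interior meets every zone.
\end{assumption}

Set $K:=\overline\cO\setminus\bigcup_j\Omega_j$ and
$C_j:=\omega\cap\overline\Omega_j$. A zone is \emph{strictly convex} if its
boundary contains no segment. Every interval has this property when $d=1$.

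Let $b_a$ be $n^{d/2}$ times the indicator of the cube with center $a$ and side
$1/n$, summed over the images of $a$ under $\Gamma$. The centers of the output
cells form the lattice $\Lambda_n:=n^{-1}(\Z+\frac12)^d$. The target outputs are
\[
 \langle x,b_k\rangle,\qquad k\in\Lambda_n\cap\omega .
\]
These target functions are orthonormal, and their number is
$r=(|\omega|+o(1))n^d$. The choice $\omega=\overline\cO$ is full-state control
at resolution $1/n$.

Let $M_n\in\mathbb N\cup\{\infty\}$. For finite $M_n$, subdivide each output
cell into cubes of side $h=1/(nM_n)$. The finite-volume generator with two-point
diffusive fluxes and upwind advective fluxes is
\[
 A_nx(a)=\sum_{i=1}^d\Bigl[\kappa\frac{x(a+he_i)-2x(a)+x(a-he_i)}{h^2}
 +|v_i|\frac{x(a-s_ihe_i)-x(a)}{h}\Bigr]-\gamma x(a),
\]
where $s_i=\operatorname{sign}v_i$. Put $\widetilde\Lambda_n:=\Lambda_n+h\Z^d$,
so that $b_a$ is constant on mesh cells for $a\in\widetilde\Lambda_n$. The value
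$M_n=\infty$ denotes the continuum system, with $A_n=A$, $h=0$, and
$\widetilde\Lambda_n=\R^d$.

\begin{assumption}[Refinement rule]
\label{ass:mesh}
The sequence $M_n$ converges to some $M\in\mathbb N\cup\{\infty\}$.
\end{assumption}

The candidate actuators are the functions $b_a$ with
$a\in K_n:=K\cap\widetilde\Lambda_n$. An allocation is a probability measure $p$
on $K_n$. The responses and Gramians are
\[
 q_a(t):=\bigl(\langle e^{tA_n}b_a,b_k\rangle\bigr)_{k\in\Lambda_n\cap\omega},
 \qquad G_a:=\int_0^Tq_a(t)q_a(t)^\top\dd t,\qquad
 G(p):=\int G_a\dd p(a).
\]
For finitely supported $p$, this is the output Gramian of
$\dot x=A_nx+\sum_a\sqrt{p(\{a\})}\,b_au_a$, as in Inoue and Sato (2026). By
Carath\'eodory's theorem, every $G(p)$ arises in this way. Among allocations
with $G(p)\succ0$, a volumetric CAS (V-CAS) and an average-energy CAS (AE-CAS)
minimize, respectively,
\[
 f_{\rm V}(p):=-\log\det G(p),\qquad f_{\rm A}(p):=\tr G(p)^{-1}.
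\]
We write $p_n$ for an arbitrary V-CAS. Uniqueness is not assumed.

\subsection{Target controllability and optimality}

For $y\in\C^r$, define
\[
 u_y(t,a):=y^\top q_a(t),\qquad
 \|y\|_\obs^2:=\max_{a\in K_n}\int_0^T|u_y(t,a)|^2\dd t
 =\max_{a\in K_n}y^*G_ay .
\]
Every allocation satisfies $y^*G(p)y\leq\|y\|_\obs^2$. The system is target
controllable, meaning that some $G(p)$ is positive definite, exactly when
$\|\cdot\|_\obs$ is a norm.

\begin{proposition}[Optimality; Kiefer and Wolfowitz (1960)]
\label{prop:kw}
If the system is target controllable, both CASs exist. Every V-CAS satisfies
$\tr(G(p_n)^{-1}G_a)\leq r$ on $K_n$, with equality $p_n$-almost everywhere.
Hence
\begin{equation}
 r^{-1}\|y\|_\obs^2\leq y^*G(p_n)y\leq\|y\|_\obs^2 .
 \label{eq:kw}
\end{equation}
\end{proposition}

\begin{proof}
The Gramians form a compact set, and both objectives diverge at singular
matrices. Differentiating $f_{\rm V}$ from $p_n$ toward a point mass gives the
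inequality. Its left side has $p_n$-integral $r$, which gives the equality. The
inequality also implies $G_a\preceq rG(p_n)$.
\end{proof}

\section{Method}
\label{sec:method}

We associate an extremal psh function with each zone. We then state the
polynomial asymptotics that this function governs.

\subsection{The extremal problem}

Let $X:=\C^d/2\pi\ii\Z^d$. The rescaled symbol of diffusion is
\[
 \sigma(z):=2M^2\sum_i\bigl(\cosh(z_i/M)-1\bigr)\quad(M<\infty),\qquad
 \sigma(z):=z\cdot z\quad(M=\infty).
\]
Let $E$ and $E^\circ$ be the images in $X$ of $\{\Re\sigma\geq0\}$ and
$\{\Re\sigma>0\}$. Reducing $\theta$ modulo $2\pi$ to $[-\pi,\pi]^d$ does not
decrease $\Re\sigma$. With this representative,
\begin{equation}
 E=\begin{cases}
 \{\sum_i\cosh(\xi_i/M)\cos(\theta_i/M)\geq d\},&M<\infty,\\
 \{\|\theta\|\leq\|\xi\|\},&M=\infty.
 \end{cases}
 \label{eq:E}
\end{equation}
These are the frequencies of exponentials that do not decay under diffusion.

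For a convex body $C$, let $\cL_C$ be the class of psh functions $\psi$ on $X$
with $\psi-H_C$ bounded above. For a continuous function $Q(\xi)$ with $Q-H_C$
bounded below, set
\[
 V=V_{C,Q}:=\sup\{\psi\in\cL_C:\psi\leq Q\text{ on }E\}.
\]
We attach to $V$ a measure, a height, and an energy:
\begin{gather*}
 \mu_{C,Q}:=\frac{(dd^cV)^d}{d!},\qquad
 \Theta(C,Q):=\max_\theta V(\ii\theta),\\
 \cE(C,Q):=\frac1{(d+1)!}\sum_{i=0}^d\int_X(V-H_C)\,(dd^cV)^i\wedge
 (dd^cH_C)^{d-i}.
\end{gather*}
For $(C,Q)=(C_j,H_{\Omega_j})$ we write $V_j$, $\mu_j$, $\Theta_j$, and $\cE_j$.
They depend only on $\omega$, $\Omega_j$, and $M$. In the full-state case,
$V_j=H_{\Omega_j}$ on $E$ and $(dd^cV_j)^d=0$ off $E$.

A change of spatial origin adds the same linear function of $\xi$ to $H_C$, $Q$,
and $V$. It does not affect $\mu$, $\Theta$, or $\cE$. When working with zone
$j$, we therefore place the origin in $\inte C_j$ and take all dilations about
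that point.

\begin{proposition}[Properties of the extremal function]
\label{prop:extremal}
\leavevmode
\begin{enumerate}
\item The function $V$ is psh, $V\leq Q$ on $E$, and $V-H_C$ is bounded. The
measure $\mu_{C,Q}$ has mass $|C|$, is carried by $E\cap\{V=Q\}$, and gives no
mass to $\{\xi=0\}$.
\item Let $\Omega$ be a zone, $C\subset\overline\Omega$, and $0\in\inte C$. Then
$\Theta(C,H_\Omega)>0$. Suppose that convex bodies $C^l$ converge to $C$, that
$\lambda_l\to1$, and that $C^l\subset\lambda_l\overline\Omega$. Then the
measures, heights, and energies of $(C^l,\lambda_lH_\Omega)$ converge to those
of $(C,H_\Omega)$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:extremal}.

\subsection{Weighted polynomial norms}

For a vector $y$ indexed by a finite subset of $\Lambda_n$, define
\[
 P_y(z):=\sum_ky_ke^{nk\cdot z},\qquad \|y\|_Q:=\sup_E|P_y|e^{-nQ}.
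\]
The modulus $|P_y|$ is well defined on $X$. If $y\neq0$ is supported in $C$,
then $n^{-1}\log|P_y|\in\cL_C$. Therefore
\begin{equation}
 |P_y|\leq\|y\|_Q\,e^{nV_{C,Q}}\ \text{ on }X,\qquad
 \|y\|\leq\|y\|_Q\,e^{n\Theta(C,Q)},
 \label{eq:bw}
\end{equation}
where the second bound uses Parseval's identity.

Call $(C,Q)$ a \emph{polyhedral pair} if $C$ is a polytope with rational
vertices, $0\in\inte C$, and $Q-H_C\to\infty$ as $\|\xi\|\to\infty$. Let
$N:=\#(\Lambda_n\cap C)$. By John's theorem, we can choose a Hermitian matrix
$D_n(C,Q)$ such that
\[
 \|y\|_Q^2\leq y^*D_n(C,Q)y\leq2N\|y\|_Q^2\qquad\text{for $y$ supported in }C.
\]

\begin{proposition}[Polynomial asymptotics; toric case of Berman and Boucksom
(2010) and Berman, Boucksom and Witt Nystr\"om (2011)]
\label{prop:bb}
For a polyhedral pair and a bounded continuous function $\varphi(\xi)$,
\begin{align}
 \log\det D_n(C,Q)&=-2n^{d+1}\bigl(\cE(C,Q)+o(1)\bigr),\label{eq:bb-volume}\\
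 \frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\cE(C,Q+s\varphi)
 &=\int\varphi\dd\mu_{C,Q},\label{eq:bb-derivative}\\
 \max\{\|y\|:\supp y\subset C,\ \|y\|_Q\leq1\}
 &=e^{n\Theta(C,Q)+o(n)}.\label{eq:bb-height}
\end{align}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:bb}, which states the cited
theorems and converts their normalization.

\section{Theoretical Analysis}
\label{sec:analysis}

Assumptions~\ref{ass:geometry} and~\ref{ass:mesh} are in force in
Sections~\ref{sec:estimates}--\ref{sec:scores}. Rescaling time changes $T$, $v$,
and $\gamma$ and multiplies all Gramians by a fixed constant. We may therefore
take $\kappa=1$ in the estimates and proofs.

\subsection{Gramian estimates and target controllability}
\label{sec:estimates}

Define $\sigma_n$ by $A_ne^{nz\cdot a}=n^2\sigma_n(z)e^{nz\cdot a}$, with $A_n$
acting on the whole space. Then $\sigma_n\to\sigma$ locally uniformly. Let
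$u_y^0$ be the whole-space counterpart of $u_y$, so that
$u_y(t,a)=\sum_{g\in\Gamma}u_y^0(t,ga)$.

The first lemma bounds the response of one actuator using frequencies whose real
parts lie on a single ray. We are free to choose the ray separately for each
actuator. This freedom is what later locates the budget on $\partial\Omega_j$.

\begin{lemma}[Directional upper bound]
\label{lem:upper}
Let $0<t\leq T$.
\begin{enumerate}
\item Fix $R\geq1$. Uniformly in unit vectors $\eta\in\R^d$ and
$a\in\widetilde\Lambda_n$,
\begin{equation}
 |u_y^0(t,a)|\lesssim n^2\sup_z|P_y(z)|e^{-na\cdot\xi}.
 \label{eq:contour}
\end{equation}
The supremum is over those $z=s\eta+\ii\theta$ with $0\leq s\leq R+1$ and
$|\theta_i|\leq\pi M_n$ for which $\Re\sigma_n(z)\geq0$ or $s\geq R$. For
$a\in K_n$,
\begin{equation}
 |u_y(t,a)|\lesssim n^{2d}\sup_{g\in\Gamma}|u_y^0(t,ga)|+e^{-n^2}\|y\|.
 \label{eq:images}
\end{equation}
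\item Let $(C,Q)$ be a polyhedral pair with $C\subset\omega$, and set
\[
 Q^\sharp(a):=\inf_{\|\eta\|=1}\ \sup_{s\geq0}\bigl(Q(s\eta)-s\,a\cdot\eta\bigr).
\]
For $y$ supported in $C$ and $a\in K_n$,
\begin{equation}
 |u_y(t,a)|\leq\exp\Bigl(n\sup_{g\in\Gamma}Q^\sharp(ga)+o(n)\Bigr)\|y\|_Q.
 \label{eq:upper}
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:upper}.

For the converse estimate, fix $\delta>0$ so small that the sets
$(1+4\delta)\overline\Omega_j$ are disjoint and contained in $\cO$. Let $y^j$ be
the restriction of $y$ to $(1+\delta)\Omega_j$, and put
\[
 y^0:=y-\sum_{j=1}^Jy^j,\qquad Q_j:=(1+3\delta)H_{\Omega_j}.
\]
Choose rational polytopes with $(1+\delta)C_j\subset C_j^+\subset(1+2\delta)C_j$.
Then $(C_j^+,Q_j)$ is a polyhedral pair. Since $\omega$ is convex, $y^j$ is
supported in $C_j^+$.

\begin{lemma}[Lower bound and target controllability]
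\label{lem:lower}
\leavevmode
\begin{enumerate}
\item Fix $\rho,L>0$. For large $n$, all $y\in\C^r$, and every index $k$ at
distance at least $\rho$ from all zones,
\begin{equation}
 |y_k|\leq n^{d+2}\|y\|_\obs+e^{-Ln}\|y\|.
 \label{eq:direct}
\end{equation}
\item For all $y\in\C^r$,
\begin{equation}
 \|y^0\|+\sum_{j=1}^J\|y^j\|_{Q_j}\leq e^{o(n)}\|y\|_\obs .
 \label{eq:lower}
\end{equation}
In particular, the system is target controllable for all large $n$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:lower}.

\subsection{Optimal values}

The two lemmas match on the exponential scale as $\delta\to0$. They give the
growth of both objectives.

\begin{theorem}[Asymptotics of the optimal values]
\label{thm:values}
Under Assumptions~\ref{ass:geometry} and~\ref{ass:mesh}, let
$\Theta:=\max_j\Theta_j$. Then $\Theta>0$, and
\[
 \min_pf_{\rm V}(p)=2n^{d+1}\Bigl(\sum_j\cE_j+o(1)\Bigr),\qquad
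 \min_pf_{\rm A}(p)=e^{2n\Theta+o(n)}.
\]
The second formula also holds for $\min_p\lambda_{\min}(G(p))^{-1}$ and for
$f_{\rm A}(p_n)$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:values}.

\begin{remark}[Uniform allocation and grid networks]
\label{rem:uniform}
If $M<\infty$, the uniform allocation satisfies \eqref{eq:kw} with
$\#K_n=O(n^d)$ in place of $r$. The proof then gives the same asymptotics for
it, so the leading term of the objective cannot identify the CAS. For $M_n=1$
and $\omega=\overline\cO$, we obtain the asymptotics of the determinant and the
smallest eigenvalue of the ordinary Gramian of a grid network driven at all
nodes outside the zones.
\end{remark}

\subsection{The limit of the V-CASs}
\label{sec:scores}

For a closed set $B$, the outer normals to $\Omega_j$ at points of $B$ form the
closed cone
\[
 \cN_j(B):=\{0\}\cup\{\xi:H_{\Omega_j}(\xi)=a\cdot\xi\text{ for some }
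 a\in B\cap\partial\Omega_j\}.
\]
If $\Omega_j$ is strictly convex, then $H_{\Omega_j}$ is continuously
differentiable off the origin. In that case $\nabla H_{\Omega_j}(\xi)$ is the
unique boundary point with outer normal $\xi$.

\begin{theorem}[Limit of the volumetric scores]
\label{thm:scores}
Suppose that Assumptions~\ref{ass:geometry} and~\ref{ass:mesh} hold, and let
$p_n$ be any sequence of V-CASs.
\begin{enumerate}
\item Every cluster point of $p_n$ has the form
\begin{equation}
 p_\infty=\frac1{|\omega|}\Bigl(\mathbf 1_{\omega\cap K}\dd a
 +\sum_{j=1}^J\nu_j\Bigr).
 \label{eq:limit}
\end{equation}
Here $\nu_j$ is a positive measure on $\partial\Omega_j$ of mass $|C_j|$, and
$\nu_j(B)\leq\mu_j\{\xi\in\cN_j(B)\}$ for every closed set $B$.
\item If every zone is strictly convex, the whole sequence converges to
\eqref{eq:limit}, with
\begin{equation}
 \int\phi\dd\nu_j=\frac1{d!}\int_X\phi\bigl(\nabla H_{\Omega_j}(\xi)\bigr)\,
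 (dd^cV_j)^d\qquad\text{for continuous }\phi .
 \label{eq:nu}
\end{equation}
The limit is independent of $T$, $\kappa$, $v$, $\gamma$, and the choice between
the two boundary conditions.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:scores}.

Inoue and Sato (2026) found that, with three outputs, stronger flow moves the
budget upstream. For constant velocity and strictly convex zones,
Theorem~\ref{thm:scores} shows that no such preference survives when the outputs
are refined.

\subsection{Consistency under spatial discretization}

The discretization enters the limit only through the set \eqref{eq:E}. This
leads to an exact criterion.

\begin{theorem}[Sharp refinement criterion]
\label{thm:discretization}
Consider configurations that satisfy Assumption~\ref{ass:geometry} and have
strictly convex zones. Let $(M_n)$ be any sequence of positive integers.
\begin{enumerate}
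\item If $M_n\to\infty$, then in every such configuration the finite-volume and
continuum V-CASs have the same limit. The constants in Theorem~\ref{thm:values}
also agree.
\item If $M_n\not\to\infty$, there is such a configuration, with $d=1$, in which
the finite-volume V-CASs do not converge to the continuum limit.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, both models satisfy Assumption~\ref{ass:mesh} with $M=\infty$, so
Theorems~\ref{thm:values} and~\ref{thm:scores} apply with the same $V_j$. In
part 2, some finite value $M$ occurs infinitely often. Along that subsequence,
apply Proposition~\ref{prop:distant} below with $\ell$ large.
\end{proof}

Part 1 holds, for instance, when $M_n$ grows like $\log\log n$. It does not
require the Gramian error to be smaller than $\lambda_{\min}(G(p_n))$, which is
$e^{-2n\Theta+o(n)}$.

\section{Analytical Examples}
\label{sec:examples}

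Both examples have $d=1$ and one zone of length $\ell$. They measure the effect
of a fixed $M$ on the energy and on the allocation.

\subsection{Full-state energy across an unactuated interval}

Take $\omega=\overline\cO$ and center the zone at the origin. Then
$H_\Omega=\ell|\xi|/2$, and $V=H_\Omega$ on $E$. The difference $V-H_\Omega$ is
bounded, nonnegative, and upper semicontinuous, so it tends to zero at
$\partial E$. Moreover, $V$ is harmonic off $E$. By the maximum principle, these
properties determine $V$.

For $M=\infty$, the complement of $E$ is the square $|\xi|+|\theta-\pi|<\pi$.
There
\[
 V=\frac{\ell}{4\pi}\bigl(\pi^2+\xi^2-(\theta-\pi)^2\bigr),\qquad
 \Theta=\frac{\pi\ell}4 .
\]
For $M=1$, the complement is $\{\Re\cosh z<1\}$, and on its boundary
$2-\cosh z=\overline{\cosh z}$. Hence
\[
 V=\frac\ell2\Re\operatorname{arccosh}(2-\cosh z),\qquad
 \Theta=\frac\ell2\log(3+2\sqrt2).
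\]
The zone contains about $\ell n$ output cells. By Theorem~\ref{thm:values},
\[
 \lim_{n\to\infty}\bigl(\min_pf_{\rm A}(p)\bigr)^{1/(\ell n)}=
 \begin{cases}
 e^{\pi/2}\approx4.81,&M=\infty,\\
 3+2\sqrt2\approx5.83,&M=1 .
 \end{cases}
\]
Using the output cells as the computational mesh thus overestimates the energy
by an exponentially large factor.

\subsection{The share of a distant actuator}

After a translation, let $\Omega=(0,\ell)$ and $\omega=[0,1]$, with $\ell>1$.
Theorem~\ref{thm:scores} gives the limit
$(1-m_M(\ell))\delta_0+m_M(\ell)\delta_\ell$, where $m_M(\ell)=\mu_1\{\xi>0\}$.

\begin{proposition}[Bias of every fixed refinement ratio]
\label{prop:distant}
For each $M\in\mathbb N\cup\{\infty\}$, the limit
$c_M:=\lim_{\ell\to\infty}\ell^2m_M(\ell)$ exists in $(0,\infty)$. Moreover,
$c_M>c_\infty$ for every finite $M$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:distant}.

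Every fixed refinement ratio therefore assigns too much of the budget to a
sufficiently distant actuator. This occurs even for the heat equation without
advection.

\section{Conclusion}
\label{sec:conclusion}

For constant-coefficient advection--diffusion with strictly convex unactuated
zones, the volumetric score has a full-state limit in every dimension. One
extremal function per zone determines the boundary allocation, the reachable
volume, and the growth of the control energy. Finite-volume scores recover this
limit in all such configurations exactly when the mesh is refined faster than
the outputs.

For zones with flat faces, we determine the total boundary share but not its
distribution along a face. For the average-energy criterion, we determine the
growth of the optimal value but not the limit of the allocation. Nonconvex zones
and variable coefficients also remain open.

\appendix
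\section{Proofs for the Theoretical Analysis}

\subsection{Proof of Proposition~\ref{prop:extremal}}
\label{app:extremal}

\begin{proof}
We begin with three facts that are also used later.

(F1) If $\psi\in\cL_C$, then $\psi\leq H_C+\max_\theta\psi(\ii\theta)$. Indeed,
$\max_\theta\psi(\xi+\ii\theta)$ is convex in $\xi$ and exceeds $H_C$ by at most
a constant.

(F2) A subfamily of $\cL_C$ that is bounded above on a nonpluripolar set is
bounded by $H_C+c$ for one constant $c$. This is the standard local boundedness
of extremal functions, combined with (F1).

(F3) A psh function that is at most $Q$ on $E^\circ$ is at most $Q$ on $E$. To
see this, let $\Re\sigma(z_0)=0$ and take a complex line through $z_0$ on which
$\sigma$ is not constant. This line contains an open segment ending at $z_0$ on
which $\Re\sigma>0$. A segment is not thin at its endpoint, so the value at
$z_0$ is the upper limit along the segment.

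By (F2), the upper semicontinuous regularization of $V$ lies in $\cL_C$. It is
at most $Q$ on the open set $E^\circ$, hence on $E$, and so it equals $V$. Since
$H_C$ minus a constant is a competitor, $V-H_C$ is bounded. Each measure
$(dd^cV)^i\wedge(dd^cH_C)^{d-i}$ then has mass $d!\,|C|$ (Bayraktar, 2017). The
usual local balayage argument shows that $(dd^cV)^d$ is carried by
$E\cap\{V=Q\}$; see Berman and Boucksom (2010, Proposition~1.10). This measure
has no atoms because $V$ is locally bounded, and $E\cap\{\xi=0\}=\{0\}$. This
proves part 1.

In part 2 we have $V\geq H_C$. If $\Theta\leq0$, then (F1) gives $V=H_C$. The
Monge--Amp\`ere measure of $H_C$ is carried by $\{\xi=0\}$, which contradicts
part 1.

Let $V^l$ be the extremal function of $(C^l,\lambda_lH_\Omega)$. The map
$(C,Q)\mapsto V_{C,Q}$ is increasing and positively homogeneous, and
$H_\Omega\geq0$. For each $\varepsilon>0$ we therefore have
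$(1-\varepsilon)V\leq V^l\leq(1+\varepsilon)V$ for large $l$. Thus $V^l\to V$
locally uniformly, and the heights converge. The mixed Monge--Amp\`ere measures
converge against compactly supported functions. Their masses converge as well,
so they converge weakly. By (F1), the functions $V^l-H_{C^l}$ lie between zero
and their heights, so they are uniformly bounded. The energies therefore
converge.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bb}}
\label{app:bb}

\begin{proof}
The cited results concern a big line bundle $\mathsf L$ on a compact complex
manifold and nonpluripolar compact sets with continuous weights. Let
$N_k=\dim H^0(k\mathsf L)$.
\begin{itemize}
\item For two such weighted sets, $(2kN_k)^{-1}$ times the logarithm of the
volume ratio of their sup-norm unit balls converges. The limit is the difference
of the Monge--Amp\`ere energies of their extremal weights, divided by
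$\operatorname{vol}\mathsf L$ (Berman and Boucksom, 2010, Theorem~A).
\item The energy of the extremal weight is G\^ateaux differentiable with respect
to the continuous weight. Its derivative is the Monge--Amp\`ere measure of the
extremal weight (ibid., Theorem~B).
\item The extremal weight is the regularized supremum of $k^{-1}\log|S|$ over
$k\geq1$ and sections $S\in H^0(k\mathsf L)$ of weighted sup-norm at most one
(Berman, Boucksom and Witt Nystr\"om, 2011, Proposition~1.2 of the arXiv
version).
\end{itemize}

Choose an integer $n_0$ such that $n_0C$ has integer vertices. This polytope
defines a big line bundle on a smooth projective toric compactification of
$X\cong(\C^*)^d$. Its volume is $d!\,n_0^d|C|$, and its psh weights correspond
to $n_0\cL_C$. The space $H^0(k\mathsf L)$ is spanned by $e^{\alpha\cdot z}$
with $\alpha\in kn_0C\cap\Z^d$.

By (F2) and the growth of $Q-H_C$, we may replace $E$ by $E\cap\{\|\xi\|\leq R\}$
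for large $R$ without changing $V$ or $\|\cdot\|_Q$. One $R$ works for all
$Q+s\varphi$ with $|s|\leq1$. As the reference set take $\{\xi=0\}$ with weight
zero. Its extremal function is $H_C$, and its sup-norm is within a factor
$\sqrt{N_k}$ of the Euclidean norm of the coefficients. The energy of $n_0V$
relative to $n_0H_C$ is $d!\,n_0^{d+1}\cE(C,Q)$. The first two results now give
\eqref{eq:bb-derivative}, and they give \eqref{eq:bb-volume} when $n=kn_0$ and
the exponents lie in $\Z^d$.

In general, a bounded shift moves $n(\Lambda_n\cap C)$ into $\Z^d$. The shifted
set lies between $k_-n_0C\cap\Z^d$ and $k_+n_0C\cap\Z^d$, where
$k_\pm n_0=n+O(1)$. The shift and the replacement of $nQ$ by $k_\pm n_0Q$ change
the norm by bounded factors. The dimensions differ by $O(n^{d-1})$, and the
logarithms of all eigenvalues are $O(n)$ by \eqref{eq:bw} and the bound
$\|y\|_Q\leq e^{O(n)}\|y\|$. By interlacing, the log-determinants differ by
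$O(n^d\log n)$. This proves \eqref{eq:bb-volume}.

The upper bound in \eqref{eq:bb-height} is \eqref{eq:bw}. For the lower bound,
let $\Theta'$ be the supremum of $(kn_0)^{-1}\log\max_{\xi=0}|S|$ over the
sections in the third result. That result and (F1) give $V\leq H_C+\Theta'$, so
$\Theta(C,Q)\leq\Theta'$. For each such $S$, the power
$S^{\lfloor k_-/k\rfloor}$ gives a vector $y$ supported in $C$ with
$\|y\|_Q=O(1)$. The lower exponential rate in \eqref{eq:bb-height} is therefore
at least $\Theta'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

\begin{proof}
We first compute the responses. For finite $M_n$,
\[
 \sigma_n(z)=\sum_i\Bigl[2M_n^2\bigl(\cosh(z_i/M_n)-1\bigr)
 +\frac{M_n|v_i|}{n}\bigl(e^{-s_iz_i/M_n}-1\bigr)\Bigr]-\frac\gamma{n^2}.
\]
Here and below, formulas for $M_n=\infty$ are read as limits. Let
$\mathbb T_n:=[-\pi M_n,\pi M_n]^d$. For bounded $\xi$ and $\theta\in\mathbb T_n$,
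\begin{equation}
 \Re\sigma_n(z)\leq\sigma_n(\xi)-\frac4{\pi^2}\|\theta\|^2
 \leq c\|\xi\|-\frac4{\pi^2}\|\theta\|^2,
 \label{eq:symbol}
\end{equation}
where $c$ does not depend on $n$.

The whole-space semigroup is $f\mapsto e^{-\gamma t}\Ex f(\cdot-Y_t/n)$. Here
$Y_t$ is a random walk or a Brownian motion with drift, and
\begin{equation}
 e^{-\gamma t}\Ex e^{-z\cdot Y_t}=e^{tn^2\sigma_n(z)}.
 \label{eq:mgf}
\end{equation}
With $\tau(x):=\prod_i(1-|x_i|)_+$, it follows that
\begin{equation}
 u_y^0(t,a)=e^{-\gamma t}\sum_ky_k\,\Ex\tau\bigl(n(k-a)-Y_t\bigr).
 \label{eq:kernel}
\end{equation}
The integer translates of $\tau$ sum to one, so $|u_y|\leq\max_k|y_k|$. Fourier
inversion on $\widetilde\Lambda_n$ gives
\[
 u_y^0(t,a)=(2\pi)^{-d}\int_{\mathbb T_n}F(\ii\theta)\dd\theta,\qquad
 F(z):=P_y(z)\,w_n(z)\,e^{-na\cdot z+tn^2\sigma_n(z)},
\]
where
\[
 w_n(z):=\prod_i\Bigl(\frac{\sinh(z_i/2)}{M_n\sinh(z_i/(2M_n))}\Bigr)^2
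\]
is the Laplace transform of $\tau$, sampled with spacing $1/M_n$. The function
$F$ is entire. In $\theta$ it is $2\pi M_n$-periodic if $M_n<\infty$ and has
Gaussian decay otherwise. For bounded $\xi$ and $\theta\in\mathbb T_n$,
\begin{equation}
 |w_n(z)|\lesssim\prod_i(1+\theta_i^2)^{-1}.
 \label{eq:w}
\end{equation}

Take a smooth $\chi_0:\R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on
$[1,\infty)$. Set
\[
 \chi(s,\theta):=\chi_0\bigl(n^2\Re\sigma_n(s\eta+\ii\theta)\bigr)\chi_0(s-R).
\]
Then $\chi(0,\cdot)=1$ by \eqref{eq:symbol}, and $\chi(R+1,\cdot)=0$. Holomorphy
gives $\partial_sF=-\ii\eta\cdot\nabla_\theta F$ at $z=s\eta+\ii\theta$.
Integrating by parts, we obtain
\[
 \int_{\mathbb T_n}F(\ii\theta)\dd\theta
 =-\int_0^{R+1}\!\!\int_{\mathbb T_n}F\,
 (\partial_s\chi+\ii\eta\cdot\nabla_\theta\chi)\dd\theta\dd s .
\]
Wherever $\nabla\chi\neq0$, we have $|e^{tn^2\sigma_n}|\leq e^T$, and
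$\Re\sigma_n\geq0$ or $s\geq R$. Where the first factor of $\chi$ varies,
\eqref{eq:symbol} bounds $\theta$. Hence $|\nabla\chi|\lesssim n^2$. Together
with \eqref{eq:w}, this proves \eqref{eq:contour}.

Shifting the whole contour to $\xi=a/\|a\|$ gives
$|u_y^0(t,a)|\leq e^{O(n^2)-n\|a\|}\|y\|$. The images with $\|ga\|\geq n^2$
therefore contribute at most $e^{-n^2}\|y\|$ in total for large $n$. There are
$O(n^{2d})$ other images, which proves \eqref{eq:images}.

For part 2, choose $R$ so that $V_{C,Q}\leq Q$ on $\{\|\xi\|\geq R\}$. By
\eqref{eq:symbol}, the points in \eqref{eq:contour} with $\Re\sigma_n\geq0$ stay
in a compact set. Their cluster points as $n\to\infty$ project into $E$. Since
$V_{C,Q}-Q$ is upper semicontinuous and nonpositive on $E$, we have
$V_{C,Q}\leq Q+o(1)$ at all points in \eqref{eq:contour}, uniformly in $\eta$.
Now \eqref{eq:bw} gives
\[
 |u_y^0(t,a)|\leq e^{nQ^\sharp(a)+o(n)}\|y\|_Q .
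\]
Insert this into \eqref{eq:images}. The last term there is absorbed, because
$Q^\sharp\geq Q(0)$ and $\|y\|\leq e^{O(n)}\|y\|_Q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}

\begin{proof}
For part 1, we may assume that $\rho$ is smaller than the distance from the
zones to $\partial\cO$. Extend $y$ by zero to $\Lambda_n\cap\cO$. On this index
set, consider the matrix $S_t(a,k):=\langle e^{tA_n}b_a,b_k\rangle$, the metric
$d_\Gamma(a,k):=\min_g\|a-gk\|$, and the submultiplicative norm
\[
 \|S\|_\lambda:=\max_a\sum_k|S(a,k)|e^{\lambda nd_\Gamma(a,k)},\qquad
 \lambda:=(L+1)/\rho .
\]
Summing \eqref{eq:kernel} over the images gives
\[
 \|S_t-I\|_\lambda\leq\gamma t+\Ex\sum_{l\in\Z^d}|\tau(l-Y_t)-\tau(l)|
 e^{\lambda\|l\|}\lesssim\gamma t+\Ex\bigl(\|Y_t\|e^{\lambda\|Y_t\|}\bigr).
\]
By \eqref{eq:mgf}, each $\Ex e^{\xi\cdot Y_t}$ tends to one as $tn^2\to0$,
uniformly in $n$. Hence $\Ex\|Y_t\|^2\to0$ and $\Ex e^{2\lambda\|Y_t\|}$ stays
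bounded. There is thus $c>0$ such that $\|S_t-I\|_\lambda\leq\frac12$, and so
$\|S_t^{-1}\|_\lambda\leq2$, for $t\leq c/n^2$.

We have $y=S_t^{-1}u_y(t,\cdot)$, and $d_\Gamma(a,k)\geq\rho$ when $a$ lies in a
zone. Therefore
\[
 |y_k|\leq2\sum_{a\in K\cap\Lambda_n}|u_y(t,a)|+2e^{-(L+1)n}\|y\|.
\]
Averaging over $0<t<c/n^2$ and applying the Cauchy--Schwarz inequality proves
\eqref{eq:direct}.

For part 2, fix $j$ and $\varepsilon\in(0,1)$. We first replace $E$ by a compact
subset of $E^\circ$. The sets
\[
 F_l:=\{z:\|\xi\|\leq l,\ |\theta_i|\leq\pi,\ \Re\sigma(z)\geq1/l\}
\]
exhaust $E^\circ$. Let $\psi_l$ be the regularized extremal function of
$(C_j^+,Q_j)$ with $F_l$ in place of $E$. These functions decrease to a psh
function that is at most $Q_j$ on $E^\circ$, hence on $E$ by (F3). By upper
semicontinuity, $\psi_l\leq Q_j+\varepsilon$ on any given compact part of $E$
for large $l$. For large $\|\xi\|$ the same bound follows from (F2). Thus, for
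one $F=F_l$ and all $n$,
\begin{equation}
 \|y^j\|_{Q_j}\leq e^{\varepsilon n}\max_F|P_{y^j}|e^{-nQ_j}.
 \label{eq:compact}
\end{equation}
For large $n$, both $\Re\sigma_n$ and $|w_n|$ are bounded below on $F$ by a
constant $c'>0$.

Let $\chi$ be a smooth function equal to one on $(1+2\delta)\Omega_j$ and
supported in $(1+3\delta)\Omega_j$. For $z\in F$, put
\[
 I(t):=n^d\int_{\widetilde\Lambda_n}\chi(a)u_y(t,a)e^{nz\cdot a}\dd a .
\]
For finite $M_n$, the measure $\dd a$ is $h^d$ times counting measure. By
\eqref{eq:kernel},
\[
 I(0)=w_n(z)P_{y^j}(z)+O\bigl(n^de^{nQ_j(\xi)}\|y^0\|\bigr),\qquad
 |I(T)|\lesssim n^de^{nQ_j(\xi)}\|y\|.
\]
As a function of $a$, the response solves $\partial_tu_y=A_n^*u_y$. Hence
\[
 I'=n^2\sigma_n(z)I+\mathcal R,\qquad
 \mathcal R(t):=n^d\int u_y(t,a)\,[A_n,\chi]e^{nz\cdot a}\dd a .
\]
The commutator term is supported within distance $h$ of $\supp\nabla\chi$, and
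therefore in $K$. It is $O(ne^{nQ_j(\xi)})$, uniformly in $M_n$, by the ordinary
or discrete product rule. Consequently
$\int_0^T|\mathcal R|\dd t\lesssim n^{d+1}e^{nQ_j(\xi)}\|y\|_\obs$. The identity
\[
 I(0)=e^{-Tn^2\sigma_n(z)}I(T)-\int_0^Te^{-tn^2\sigma_n(z)}\mathcal R(t)\dd t
\]
and \eqref{eq:compact} now give
\[
 \|y^j\|_{Q_j}\lesssim n^{d+1}e^{\varepsilon n}
 \bigl(\|y\|_\obs+\|y^0\|+e^{-c'Tn^2}\|y\|\bigr).
\]

Part 1 applies to every entry of $y^0$. Writing $\mathcal S$ for the left side
of \eqref{eq:lower}, we obtain, for every $L$ and large $n$,
\[
 \mathcal S\leq e^{2\varepsilon n}\bigl(\|y\|_\obs+e^{-Ln}\|y\|\bigr).
\]
By \eqref{eq:bw}, $\|y\|\leq e^{L_0n}\mathcal S$ with
$L_0:=\max_j\Theta(C_j^+,Q_j)$. Taking $L=L_0+3$ absorbs the last term. Since
$\varepsilon$ is arbitrary, \eqref{eq:lower} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:values}}
\label{app:values}

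\begin{proof}
Choose rational polytopes $C_j^-\subset\inte C_j$ with $0\in\inte C_j^-$. Then
$(C_j^-,H_{\Omega_j})$ is a polyhedral pair. Every image of a point of $K$ lies
outside $\Omega_j$. A separating hyperplane shows that $H_{\Omega_j}^\sharp=0$
at such points. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\begin{equation}
 e^{-o(n)}\|y\|_{Q_j}\leq\|y\|_\obs\leq e^{o(n)}\|y\|_{H_{\Omega_j}}
 \qquad\text{for $y$ supported in }C_j^-.
 \label{eq:two-sided}
\end{equation}
Let $G[C]$ denote the principal submatrix of $G(p_n)$ indexed by
$\Lambda_n\cap C$. Combine \eqref{eq:two-sided} with \eqref{eq:kw} and
\eqref{eq:bb-volume}. Then let $\delta\to0$, using
Proposition~\ref{prop:extremal}(2). This gives
\begin{equation}
 \log\det G[C_j^-]=-2n^{d+1}\bigl(\cE(C_j^-,H_{\Omega_j})+o(1)\bigr).
 \label{eq:inner}
\end{equation}
The diagonal entries of $G(p_n)$ are at most $T$. Fischer's determinant
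inequality therefore yields
\[
 f_{\rm V}(p_n)\geq2n^{d+1}\Bigl(\sum_j\cE(C_j^-,H_{\Omega_j})+o(1)\Bigr).
\]

Conversely, \eqref{eq:kw} and \eqref{eq:lower} bound $G(p_n)$ below by
$e^{-o(n)}$ times a block diagonal matrix. Its blocks are an identity matrix and
principal submatrices of the $D_n(C_j^+,Q_j)$. The diagonal entries of
$D_n(C_j^+,Q_j)$ are $O(n^d)$, because $Q_j\geq H_{C_j^+}$. By Fischer's
inequality, passing to a principal submatrix lowers its log-determinant by at
most $O(n^d\log n)$. Hence
\[
 f_{\rm V}(p_n)\leq2n^{d+1}\Bigl(\sum_j\cE(C_j^+,Q_j)+o(1)\Bigr).
\]

For the energies, \eqref{eq:two-sided} and \eqref{eq:bb-height} show that every
feasible allocation satisfies
\[
 f_{\rm A}(p)\geq\lambda_{\min}(G(p))^{-1}\geq
 \exp\Bigl(2n\max_j\Theta(C_j^-,H_{\Omega_j})-o(n)\Bigr).
\]
On the other hand, \eqref{eq:kw}, \eqref{eq:bw}, and \eqref{eq:lower} give
\[
 f_{\rm A}(p_n)\leq r\lambda_{\min}(G(p_n))^{-1}\leq
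 \exp\Bigl(2n\max_j\Theta(C_j^+,Q_j)+o(n)\Bigr).
\]
Let $C_j^-\to C_j$ and $\delta\to0$. By Proposition~\ref{prop:extremal}(2), the
upper and lower constants have the same limits, and $\Theta>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scores}}
\label{app:scores}

\begin{proof}
Write $G=G(p_n)$ and $G^B:=\int_BG_a\dd p_n(a)$. For a subspace
$\cW\subset\C^r$ with a $G$-orthonormal basis $(y_i)$, define
\[
 \beta_\cW(B):=\sum_iy_i^*G^By_i .
\]
This is a measure of mass $\dim\cW$. Extend the basis to all of $\C^r$ and apply
Proposition~\ref{prop:kw}. We obtain
\begin{equation}
 \beta_\cW(B)\leq\tr(G^{-1}G^B)=r\,p_n(B).
 \label{eq:monotone}
\end{equation}
Fix a subsequence along which $p_n\to p_\infty$. We use \eqref{eq:monotone} to
find lower bounds for $p_\infty$ whose masses add up to one.

\emph{Step 1: targets inside a zone.}
Fix $j$ and drop it from $\Omega_j$ and $\cN_j$. Let $C=C_j^-$ be as in
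Appendix~\ref{app:values}, let $\cW$ consist of the vectors supported in $C$,
and write $\mu=\mu_{C,H_\Omega}$. We claim that every closed $B\subset K$
satisfies
\begin{equation}
 \limsup_{n\to\infty}n^{-d}\beta_\cW(B)\leq\mu\{\xi\in\cN(B)\}.
 \label{eq:local}
\end{equation}

Take $0<\varepsilon<\dist(\Omega,\partial\cO)$, and let $B_\varepsilon$ be the
closed $\varepsilon$-neighborhood of $B$. Choose a continuous
$\varphi:\R^d\to[0,1]$ equal to one on
$\cN(B_\varepsilon)\cup\{\|\xi\|\leq\varepsilon\}$. For $0<s\leq\varepsilon^2$,
put $Q:=H_\Omega-s\varphi$.

Every $a\notin\Omega$ can be written as $a=a_0+\dist(a,\Omega)\eta$, where
$\eta$ is a unit outer normal at $a_0\in\partial\Omega$. For $\lambda\geq0$,
\[
 Q(\lambda\eta)-\lambda a\cdot\eta
 =-\lambda\dist(a,\Omega)-s\varphi(\lambda\eta).
\]
Thus $Q^\sharp(a)\leq0$. If $\dist(a,\Omega)\geq\varepsilon$, the right side is
at most $-s$: use $\varphi=1$ for $\lambda\leq\varepsilon$ and
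$s\leq\varepsilon^2$ for $\lambda\geq\varepsilon$. This covers all images $ga$
with $a\in K$ and $g$ different from the identity. If $a\in B$ and
$\dist(a,\Omega)<\varepsilon$, then $a_0\in B_\varepsilon$, so $\varphi=1$ on the
whole ray and the same bound holds. Hence $\sup_gQ^\sharp(ga)$ is at most zero
on $K$ and at most $-s$ on $B$. By \eqref{eq:upper},
\begin{equation}
 y^*\bigl(G+(e^{2ns}-1)G^B\bigr)y\leq e^{o(n)}\|y\|_Q^2,\qquad y\in\cW .
 \label{eq:tilted}
\end{equation}

Let $\lambda_i\in[0,1]$ be the eigenvalues of the form $G^B$ relative to $G$ on
$\cW$. Their sum is $\beta_\cW(B)$. Concavity of the logarithm and
\eqref{eq:tilted} give
\[
 2ns\,\beta_\cW(B)\leq\sum_i\log\bigl(1+(e^{2ns}-1)\lambda_i\bigr)
 \leq\log\det D_n(C,Q)-\log\det G[C]+o(n^{d+1}).
\]
By \eqref{eq:bb-volume} and \eqref{eq:inner},
\[
 \limsup_{n\to\infty}n^{-d}\beta_\cW(B)\leq
 \frac{\cE(C,H_\Omega)-\cE(C,H_\Omega-s\varphi)}s .
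\]
As $s\downarrow0$, the right side tends to $\int\varphi\dd\mu$ by
\eqref{eq:bb-derivative}. Let $\varphi$ decrease to the indicator of
$\cN(B_\varepsilon)\cup\{\|\xi\|\leq\varepsilon\}$. These sets decrease to
$\cN(B)$ as $\varepsilon\downarrow0$, which proves \eqref{eq:local}.

Along a further subsequence, $n^{-d}\beta_\cW$ converges to a measure $\beta$ of
mass $|C|$. Apply \eqref{eq:local} to the sets $B_\varepsilon\cap K$ and let
$\varepsilon\downarrow0$. Together with \eqref{eq:monotone}, this gives
\begin{equation}
 \beta\leq|\omega|p_\infty,\qquad
 \beta(B)\leq\mu\{\xi\in\cN(B)\}\quad\text{for closed }B.
 \label{eq:beta}
\end{equation}
If $B$ misses $\partial\Omega$, then $\cN(B)=\{0\}$ and $\beta(B)=0$. So $\beta$
is carried by $\partial\Omega$. Letting $C\to C_j$, we conclude that
\begin{equation}
 |\omega|\,p_\infty(\partial\Omega_j)\geq|C_j|.
 \label{eq:boundary-mass}
\end{equation}

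\emph{Step 2: directly actuated targets.}
Let $U$ be a closed cube in $\inte(\omega\cap K)$. Fix $\varepsilon>0$ and
$0<\rho<\dist(U,\partial\cO)$. Let $\cW$ consist of the vectors $y$ supported in
$U$ for which $P_y$ vanishes to order at least $\varepsilon n$ at $z=0$. Then
\[
 \dim\cW\geq(|U|-\varepsilon^d-o(1))n^d .
\]
By \eqref{eq:direct} and \eqref{eq:kw}, $\|y\|^2\leq n^{O(1)}y^*Gy$ on $\cW$.

Suppose that $\dist(a,U)\geq\rho$. Apply \eqref{eq:contour} with $R=1$ and with
$\eta$ pointing to $a$ from its nearest point in $U$. On this ray,
$a\cdot\xi\geq H_U(\xi)+\rho\|\xi\|$. Fix $s_0\in(0,1)$. If $\|\xi\|\geq s_0$,
then
\[
 |P_y(z)|e^{-na\cdot\xi}\leq\sqrt r\,e^{-n\rho s_0}\|y\|.
\]
If $\|\xi\|<s_0$, then $\Re\sigma_n(z)\geq0$, so $\|z\|\lesssim\sqrt{s_0}$ by
\eqref{eq:symbol}. For small $s_0$, the Schwarz lemma in the unit ball gives
\[
 |P_y(z)|e^{-na\cdot\xi}\leq e^{O(n)}\|z\|^{\varepsilon n}\|y\|
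 \leq e^{-n}\|y\|,
\]
since the constant in $O(n)$ does not depend on $s_0$.

By \eqref{eq:images}, there is therefore $c>0$ such that
$|u_y(t,a)|\leq e^{-cn}\|y\|$ for large $n$, all $y\in\cW$, and all $a\in K_n$
outside the closed $\rho$-neighborhood $U_\rho$. It follows that
$\beta_\cW(U_\rho)\geq(1-o(1))\dim\cW$. Use \eqref{eq:monotone} and let
$\varepsilon,\rho\downarrow0$ to obtain $|\omega|p_\infty(U)\geq|U|$. Finite
disjoint unions of closed cubes approximate every open set in volume. Hence
\begin{equation}
 |\omega|\,p_\infty\geq\mathbf 1_{\omega\cap K}\dd a .
 \label{eq:bulk-mass}
\end{equation}

\emph{Step 3: identification.}
The sets $\inte(\omega\cap K)$ and $\partial\Omega_1,\dots,\partial\Omega_J$ are
disjoint, and $|\omega\cap K|+\sum_j|C_j|=|\omega|$. Since $p_\infty$ has mass
one, \eqref{eq:boundary-mass} and \eqref{eq:bulk-mass} account for all of it.
This proves \eqref{eq:limit} with $\nu_j(\partial\Omega_j)=|C_j|$.

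For the measure $\beta$ of Step 1, the difference $\nu_j-\beta$ is positive and
has mass $|C_j|-|C|$. By \eqref{eq:beta},
\[
 \nu_j(B)\leq\mu_{C,H_{\Omega_j}}\{\xi\in\cN_j(B)\}+|C_j|-|C|.
\]
Let $C\to C_j$. The set $\cN_j(B)$ is closed, so
Proposition~\ref{prop:extremal}(2) gives the inequality in part 1.

If $\Omega_j$ is strictly convex and $\xi\neq0$, then $\xi\in\cN_j(B)$ exactly
when $\nabla H_{\Omega_j}(\xi)\in B$. Thus $\nu_j$ is dominated by the measure
on the right of \eqref{eq:nu}. Both have mass $|C_j|$, so they are equal. All
cluster points therefore coincide, and compactness of $K$ gives convergence of
the whole sequence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:distant}}
\label{app:distant}

\begin{proof}
Asymptotic symbols in this proof refer to $\ell\to\infty$ or $z\to0$, with $M$
fixed. We use standard facts on Green potentials from Landkof (1972).

Here $H_C=\xi_+$ and $H_\Omega=\ell\xi_+$. The set $E$ is given by
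$|\theta|\leq\vartheta_M(|\xi|)$, where
\[
 \vartheta_M(s)=\int_0^s\frac{\dd s'}{\cosh(s'/M)},\qquad\vartheta_\infty(s)=s.
\]
Let $E^\pm:=E\cap\{\pm\xi\geq0\}$. In the variable $e^z$, the set $E^-$ together
with $0$ is a star-shaped compact set $F_M$. Let $\Phi$ map its complement in
the sphere conformally onto the exterior of the unit disk, with
$\Phi(\infty)=\infty$ and $\Phi(1)=1$. Put $\zeta:=\log\Phi(e^z)$. The Green
function with pole at infinity is $g_M=\Re\zeta$.

At $z=0$, the complement has a corner of opening $3\pi/2$ formed by two analytic
arcs. The corner asymptotics of conformal maps (Pommerenke, 1992, Theorem~3.9)
give
\[
 \zeta=\alpha_Mz^{2/3}(1+o(1)),\qquad\alpha_M>0 .
\]
For finite $M$, we have $F_M\subsetneq F_\infty$. So $g_M-g_\infty$ is a
positive harmonic function outside $F_\infty$, including at infinity. By
Harnack's inequality in the exterior disk, it is at least a positive multiple of
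$g_\infty$ near the corner. Hence $\alpha_M>\alpha_\infty$. It now suffices to
show that
\begin{equation}
 m_M(\ell)/\lambda\to c_*,\qquad\lambda:=\alpha_M^3/\ell^2,
 \label{eq:blowup}
\end{equation}
where $c_*\in(0,\infty)$ does not depend on $M$.

We have $\xi_+\leq V\leq g_M$. Thus $g_M-V$ is a bounded superharmonic function
outside $F_M$ with zero boundary values. It is the Green potential of
$\mu^+:=\mu_1|_{\{\xi>0\}}$. By Proposition~\ref{prop:extremal}(1),
\begin{equation}
 g_M-V\geq g_M-\ell\xi\ \text{ on }E^+,\quad
 \text{with equality on }\supp\mu^+ .
 \label{eq:obstacle}
\end{equation}
In particular, $\ell\xi\leq g_M$ on $\supp\mu^+$. On $E^+$ we have
$g_M\lesssim\xi^{2/3}+\xi$. Therefore $\supp\mu^+\subset\{|z|\lesssim\ell^{-3}\}$.

On each of the two components of $\{|z|<1\}\setminus E$, the function $|\theta|$
is harmonic and comparable to $|z|$. The maximum principle gives
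$V\lesssim\ell|\theta|$ there. Hence $0\leq V\lesssim\ell|z|$ for $|z|\leq1$, and
Jensen's formula yields
\[
 \mu^+\{|z|\leq s\}\lesssim\ell s\qquad(0<s\leq1/e).
\]

Pass to the variable $\zeta'=\zeta/\lambda$, and let $\mu'_\ell$ be the image of
$\mu^+/\lambda$. These measures have uniformly bounded supports, and
$\mu'_\ell\{|\zeta'|\leq s\}\lesssim s^{3/2}$. On bounded sets, $E^+$ tends to
the sector $\Sigma:=\{|\arg\zeta'|\leq\pi/6\}$, and
\[
 (g_M-\ell\xi)/\lambda\to f(\zeta'):=\Re\bigl(\zeta'-\zeta'^{3/2}\bigr)
\]
uniformly. The Green kernel in the new variable differs by $O(\lambda)$ from the
half-plane kernel
$\log|(\zeta'_1+\overline{\zeta'_2})/(\zeta'_1-\zeta'_2)|$.

Let $\mu'$ be a cluster point of $\mu'_\ell$, and let $U'$ be its Green
potential in the right half-plane. The measure $\mu'$ is carried by
$\Sigma\setminus\{0\}$. By \eqref{eq:obstacle} and the principle of descent,
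$U'\leq f$ on $\supp\mu'\setminus\{0\}$. The potentials converge locally in
$L^1$, so $U'\geq f$ almost everywhere in $\Sigma$. By superharmonicity, this
holds throughout the interior of $\Sigma$. It extends to $\Sigma\setminus\{0\}$
because the interior is not thin at boundary points. Since $f$ is positive
somewhere in $\Sigma$, we have $\mu'\neq0$.

These conditions on $\mu'$ do not involve $M$. If $\mu''$, with potential $U''$,
also satisfies them, then both measures have finite energy and
\[
 \int(U'-U'')\dd(\mu'-\mu'')=\int(f-U'')\dd\mu'+\int(f-U')\dd\mu''\leq0 .
\]
The Green energy is strictly positive definite, so $\mu'=\mu''$. This proves
\eqref{eq:blowup}, with $c_*$ equal to the mass of $\mu'$. Hence
$c_M=c_*\alpha_M^3$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bayraktar, T., 2017. Zero distribution of random sparse polynomials. Michigan
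Math. J. 66, 389--419.

Bedford, E., Taylor, B.A., 1982. A new capacity for plurisubharmonic functions.
Acta Math. 149, 1--40.

Berman, R., Boucksom, S., 2010. Growth of balls of holomorphic sections and
energy at equilibrium. Invent. Math. 181, 337--394. arXiv:0803.1950.

Berman, R., Boucksom, S., Witt Nystr\"om, D., 2011. Fekete points and
convergence towards equilibrium measures on complex manifolds. Acta Math. 207,
1--27. arXiv:0907.2820.

Bloom, T., Bos, L., Levenberg, N., Waldron, S., 2010. On the convergence of
optimal measures. Constr. Approx. 32, 159--179.

Ehrenpreis, L., 1970. Fourier Analysis in Several Complex Variables. Wiley.

Fokas, A.S., 2008. A Unified Approach to Boundary Value Problems. SIAM.

Hartmann, A., Orsoni, M.-A., 2021. Separation of singularities for the Bergman
space and application to control theory. J. Math. Pures Appl. 150, 181--201.

Inoue, D., Sato, K., 2026. Controllability allocation scores for linear
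infinite-dimensional systems. arXiv:2610.28205.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems.
Canad. J. Math. 12, 363--366.

Klickstein, I., Sorrentino, F., 2018. Optimal input placement in lattice graphs.
arXiv:1808.07750.

Klimek, M., 1991. Pluripotential Theory. Oxford University Press.

Landkof, N.S., 1972. Foundations of Modern Potential Theory. Springer.

Nakabe, Y., Sato, K., 2025. Extension of controllability score to
infinite-dimensional systems. arXiv:2503.08011.

Olshevsky, A., 2016. Eigenvalue clustering, control energy, and logarithmic
capacity. Systems Control Lett. 96, 45--50.

Pasqualetti, F., Zampieri, S., Bullo, F., 2014. Controllability metrics,
limitations and algorithms for complex networks. IEEE Trans. Control Netw. Syst.
1, 40--52.

Pommerenke, Ch., 1992. Boundary Behaviour of Conformal Maps. Springer.

Privat, Y., Tr\'elat, E., Zuazua, E., 2017. Actuator design for parabolic
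distributed parameter systems with the moment method. SIAM J. Control Optim. 55,
1128--1152.

Sato, K., 2026a. Controllability allocation scores for targeted network
intervention. arXiv:2510.13354v3.

Sato, K., 2026b. Relationship between controllability scoring and optimal
experimental design. arXiv:2602.11921.

Sato, K., Kawamura, R., 2025. Uniqueness analysis of controllability scores and
their application to brain networks. IEEE Trans. Control Netw. Syst. 12,
2568--2580.

Sato, K., Terasaki, S., 2024. Controllability scores for selecting control nodes
of large-scale network systems. IEEE Trans. Automat. Control 69, 4673--4680.

Strohmaier, A., Waters, A., 2022. Analytic properties of heat equation solutions
and reachable sets. Math. Z. 302, 259--274.

Zuazua, E., 2005. Propagation, observation, and control of waves approximated by
finite difference methods. SIAM Rev. 47, 197--243.

\endgroup
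\end{document}
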